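# Fairness Debt: Can a constraint that does not bind make the model less fair?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disparate Impact (DI) of a linear classifier is commonly controlled by bounding the covariance between its score and the sensitive attribute by a tolerance $\epsilon$. Roy and Mohapatra train such models by Stochastic Dual Averaging (SDA) with steps $\eta k^{-a}$, $1/2<a<1$, and report an online bootstrap Confidence Interval (CI) for DI. We determine how the model and the CI depend on $\epsilon$. On any fixed polyhedron, SDA almost surely identifies every active constraint, including those with zero multiplier, so its central limit theorem needs no strict complementarity. This has a price. If the tolerance exceeds what the optimum needs by $\delta$, SDA stays on the constraint for order $\delta^{-1/(1-a)}$ steps. We compute the resulting bias and show that the worst-case error after $n$ steps has exact order $n^{a-1}$. The CI is asymptotically valid for every fixed tolerance, but its coverage tends to zero when $n^{-1/2}\ll\delta\ll n^{-(1-a)/(2a)}$, and both exponents are sharp. In this window, a constraint that reduces DI when it binds makes the trained model less fair than unconstrained training does.

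## 1 Introduction

Classifiers that inform decisions about people are often trained under a fairness constraint. In the framework of Zafar et al. [21], the user chooses a tolerance $\epsilon$ for the covariance between the score and the sensitive attribute. Roy and Mohapatra [18] point out that online training makes the resulting unfairness random, and they construct a bootstrap CI for it. Their proofs treat a constraint that binds with a positive Lagrange multiplier. But the user does not know how unfair the unconstrained optimum is, so the chosen tolerance may be slightly too large to bind. One might expect such a constraint to be harmless.

It is not. Consider two Gaussian groups with labels independent of the group, so that the optimal classifier is exactly fair (Section 6.2). After $n$ steps of size $k^{-3/4}$, averaged Stochastic Gradient Descent (SGD) has DI of order $n^{-1/2}$. Now add the fairness constraint with $\epsilon=n^{-1/3}$ and train as in [18]. The DI grows to order $n^{-1/3}$. The model uses its entire tolerance against one group, and the first few samples decide which group. This leads to the following question.

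> *For which tolerances does fairness-aware online training reach the optimal classifier at the usual rate, and for which can its confidence interval be trusted?*

**Problem Setup** We keep the DI-aware formulation, training algorithm and bootstrap of [18]. Since $\epsilon$ is a free parameter, we ask for guarantees that are uniform in it. Accordingly, we let the tolerance depend on the length $n$ of the run, while holding it constant during each run.

**Our Contributions** SDA keeps an unprojected iterate and projects it only to obtain the current model. Whatever the projection removes is therefore stored. We call the stored amount the *fairness debt*. The model stays on the constraint until the debt is paid off. The squared steps are summable, so late noise is too weak to pay it. The only remaining force is the slack of the constraint, which acts slowly when it is small.

**The main results are as follows.**

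(a) On every polyhedron, SDA identifies the full active set in finite time and obeys a Central Limit Theorem (CLT), without strict complementarity (Theorem 4.1).

(b) We obtain the first-order expansion of the trained model for all bounded sequences of tolerances. It contains an explicit random bias, and the worst-case error has exact order $n^{a-1}$ (Theorem 4.2, Corollary 4.1).

(c) We find the window of tolerances in which the bootstrap CI has limiting coverage zero, and prove nominal coverage on both sides of it (Theorem 5.1).

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 treat the model and the CI. Section 6 works out two examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

**Constraint identification:** Dual averaging is due to Nesterov [13], and Lee and Wright [10] studied its identification properties. The closest result to Theorem 4.1 is that of Duchi and Ruan [5], who introduced the variant used here. They prove finite identification and, for linear constraints, asymptotic optimality. Both results assume strict complementarity, meaning that $-\nabla l(\theta^*)$ lies in the relative interior of the normal cone. The CLT of Davis, Drusvyatskiy and Jiang [4] for projected SGD also assumes it. Without this condition, deterministic first-order methods are in general only known to place the active set between two bounds [6]. Curtis, Robinson and Zebiane [3] show that no rule using data with a fixed noise level identifies weakly active constraints uniformly. This is consistent with our results, since the identification in Theorem 4.1 is not uniform.

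**Inference near a boundary:** The online bootstrap is due to Fang, Xu and Yang [7], building on Polyak and Juditsky [15]. For the constrained maximum likelihood estimator, the ordinary bootstrap fails *at* the boundary [1]. Estimators that select the correct submodel with probability tending to one behave like Hodges' estimator and have poor worst-case risk [11]. We show that SDA is such an estimator, although it contains no explicit selection step, and we compute its bias. The mechanism resembles integrator windup in control.

**Inference for fairness:** Besides [18], Shi et al. [19] give online inference under a covariance *penalty* estimated from the stream. A penalty moves the population target. In our window the constraint leaves the target unchanged, and the bias comes entirely from the algorithm. We know of no earlier analysis of SDA or its bootstrap as the slack of a constraint tends to zero.

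## 3 Notations and Problem

A sample consists of features $x\in\mathbb R^d$, a sensitive attribute $z\in\{0,1\}$ and a label $y\in\{-1,1\}$. Write $W=(x,y)$ and $l(\theta)=\mathbb E L(\theta,W)$ for the expected loss.

**Definition 1 (Disparate Impact).** The DI of the classifier $\operatorname{sign}(\theta^\top x)$ is
$$\phi(\theta)=\big|\mathbb P(\theta^\top x>0\mid z=0)-\mathbb P(\theta^\top x>0\mid z=1)\big|.$$

As in [18], a fixed auxiliary sample gives a nonzero covariance vector between $z$ and $x$. We normalize it to a unit vector $u$ and consider
$$\theta^*(\epsilon)=\operatorname*{argmin}_{\theta\in\Theta_\epsilon}l(\theta),\qquad \Theta_\epsilon=\{\theta:|u^\top\theta|\le\epsilon\}.\tag{1}$$
Let $\theta^\circ$ be the unconstrained minimizer, and choose the sign of $u$ so that $\epsilon_0:=u^\top\theta^\circ\ge0$. The *slack* of a tolerance $\epsilon$ is $\delta=\epsilon-\epsilon_0$. For $\delta\ge 0$ we have $\theta^*(\epsilon)=\theta^\circ$.

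SDA on a closed convex set $\Theta$ starts from a deterministic $\omega_1$ and computes
$$\theta_k=\Pi_\Theta(\omega_k),\qquad \omega_{k+1}=\omega_k-\eta_kG_k(\theta_k),\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k.\tag{2}$$
Here $\Pi_\Theta$ is Euclidean projection, $G_k(\theta)=\nabla L(\theta,W_k)$, and $\eta_k=\eta k^{-a}$ with $\eta>0$ and $1/2<a<1$. We write $\bar G_n=n^{-1}\sum_{k\le n}G_k$ and $x_+=\max\{x,0\}$. The symbol $\dagger$ denotes the pseudoinverse.

## 4 Asymptotics of Fairness-aware Dual Averaging

The following assumptions hold throughout.

**Assumption 4.1.** The Hessian of $l$ is Lipschitz on $\mathbb R^d$, and $\mu I\preceq\nabla^2l\preceq L_GI$ for some $\mu>0$.

**Assumption 4.2.** The $W_k$ are i.i.d., $\mathbb EG_1(\theta)=\nabla l(\theta)$, $\mathbb E\|G_1(0)\|^2<\infty$, and $\mathbb E\|G_1(\theta)-G_1(\theta')\|^2\le L_E\|\theta-\theta'\|^2$.

**Assumption 4.3.** The matrix $\Sigma(\theta)=\operatorname{Cov}G_1(\theta)$ is positive definite for every $\theta$.

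They hold for the squared loss and the ridge-regularized cross-entropy loss when $x$ has a density and four finite moments.

### 4.1 Fixed Tolerance

Our first result allows any polyhedron, and so also covers several sensitive attributes.

**Theorem 4.1.** *Let $\Theta=\{\theta:A_i^\top\theta\le h_i\text{ for all }i\}$ be a nonempty polyhedron, and let $\theta^*$ minimize $l$ on it. Let $I^*$ be the set of constraints active at $\theta^*$. Almost surely, $\theta_k\to\theta^*$ and the active set at $\theta_k$ equals $I^*$ for all large $k$. Moreover,*
$$\bar\theta_n-\theta^*=-J\bar G_n(\theta^*)+o_P(n^{-1/2}),\qquad J=\big(P\nabla^2l(\theta^*)P\big)^\dagger,$$
*where $P$ is the orthogonal projector onto $\{w:A_i^\top w=0,\ i\in I^*\}$. Hence $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow N(0,J\Sigma(\theta^*)J)$.*

For the slab (1), define the debt by $\nu_k=u^\top(\omega_k-\theta_k)$, so that $\omega_k=\theta_k+\nu_ku$.

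**Proposition 4.1.** *If $\epsilon<\epsilon_0$, then $\nu_k\to+\infty$ almost surely. If $\epsilon=\epsilon_0$, then $\nu_k$ converges almost surely to a finite limit $\Lambda\ne0$. If also $\epsilon_0>0$, then $\Lambda>0$.*

Let $\vartheta(h)$ minimize $l$ on the hyperplane $u^\top\theta=h$, so that $\theta^*(\epsilon)=\vartheta(\min\{\epsilon,\epsilon_0\})$. Put
$$H=\nabla^2l(\theta^\circ),\qquad\kappa=(u^\top H^{-1}u)^{-1},\qquad v=\kappa H^{-1}u=\vartheta'(\epsilon_0).$$

**Remark 1 (On superefficiency).** Take $\epsilon=\epsilon_0>0$ and $Z\sim N(0,H^{-1}\Sigma(\theta^\circ)H^{-1})$. Under standard conditions, the rescaled error of constrained empirical risk minimization tends to $Z-(u^\top Z)_+v$ [8]. Theorem 4.1 gives $Z-(u^\top Z)v$ for SDA. The squared $H$-norm of this limit is smaller by $\kappa(-u^\top Z)_+^2$. Thus, at this tolerance, one pass of SDA has a smaller limiting excess risk than exact empirical minimization.

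### 4.2 Varying Tolerance

Let $\epsilon_n\ge0$ converge to $\epsilon_\infty<\infty$. Write $\delta_n=\epsilon_n-\epsilon_0$, $\theta_n^*=\theta^*(\epsilon_n)$ and $\theta^*_\infty=\theta^*(\epsilon_\infty)$. From now on, $\bar\theta_n$ is the output of $n$ steps on $\Theta_{\epsilon_n}$. All runs use the same data stream, including the run at $\epsilon_0$ that defines $\Lambda$. Set
$$S=\operatorname{sign}\Lambda,\qquad\Gamma=\Big(\frac{(1-a)|\Lambda|}{\kappa\eta}\Big)^{1/(1-a)}.$$
For $\delta_n>0$, set
$$\tau_n=\delta_n^{-1/(1-a)},\qquad b_n=\delta_n\min\{1,\Gamma\tau_n/n\},\qquad\beta_n=\delta_n\min\{1,\tau_n/n\}.$$
For $\delta_n\le0$, set $b_n=\beta_n=0$. Here $\Gamma\tau_n$ is the time needed to pay off the debt, $b_n$ is the resulting bias, and $\beta_n$ is its deterministic scale.

**Theorem 4.2.** *(a) If $n^{1-a}(\delta_n)_+\to0$, then $u^\top\bar\theta_n=S\epsilon_n(1+O_P(1/n))$ and*
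$$\bar\theta_n=\vartheta(S\epsilon_n)-J\bar G_n(\theta_\infty^*)+o_P(n^{-1/2}),$$
*where $J=(P\nabla^2l(\theta^*_\infty)P)^\dagger$ and $P=I-uu^\top$.*

*(b) If $\liminf n^{1-a}\delta_n>0$, then*
$$\bar\theta_n=\theta^\circ+Sb_nv-H^{-1}\bar G_n(\theta^\circ)+o_P(\beta_n+n^{-1/2}).$$

**Corollary 4.1.** *For every bounded sequence of tolerances,*
$$\bar\theta_n-\theta_n^*=Sb_nv+o_P(\beta_n)+O_P(n^{-1/2}).\tag{3}$$
*In particular, the error is always $O_P(n^{a-1})$. For $\delta_n=n^{a-1}$, the vector $n^{1-a}(\bar\theta_n-\theta^*_n)$ converges in probability to $S\min\{1,\Gamma\}v\neq0$.*

The scale $\beta_n$ equals $\delta_n$ up to $\delta_n=n^{a-1}$, and then decreases as $\delta_n^{-a/(1-a)}/n$. It dominates $n^{-1/2}$ exactly when
$$\sqrt n\,\delta_n\to\infty\qquad\text{and}\qquad n^{(1-a)/(2a)}\delta_n\to0.\tag{4}$$
This window is nonempty for every $a\in(1/2,1)$.

## 5 Methodology: Online CIs across Tolerances

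The bootstrap of [18] runs $B$ replicates of (2) with gradients $V_k^b\nabla L(\theta,W_k)$. The multipliers $V_k^b$ are i.i.d., independent of the data, and have mean and variance one. Let $\phi_{(1)}\le\dots\le\phi_{(B)}$ be the ordered values of $\phi(\bar\theta_n^b)$. Fix $B$ and an integer $1\le\ell\le B/2$. The percentile interval is
$$\mathrm{CI}_n=[\phi_{(\ell)},\phi_{(B+1-\ell)}],\qquad\alpha=2\ell/(B+1).$$
Its target is $\phi(\theta_n^*)$, the centering used in [18, Theorem 5.1].

Where the gradient exists, put $\chi=\nabla\phi(\theta^\circ)^\top v$. This is the left derivative of $\phi(\theta^*(\epsilon))$ at $\epsilon_0$. Thus $\chi>0$ means that tightening the constraint lowers DI, as intended.

**Theorem 5.1.** *Let $\epsilon_0,\epsilon_\infty>0$, and let $\phi$ be continuously differentiable near $\theta_\infty^*$ with $\nabla\phi(\theta^*_\infty)\ne0$.*

1. *If $\sqrt n(\delta_n)_+\to0$ or $n^{(1-a)/(2a)}\delta_n\to\infty$, then $\mathbb P(\phi(\theta_n^*)\in\mathrm{CI}_n)\to1-\alpha$. This includes every fixed tolerance, even $\epsilon_0$.*
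2. *If (4) holds and $\chi\ne0$, then $\mathbb P(\phi(\theta_n^*)\in\mathrm{CI}_n)\to0$.*
3. *If (4) holds and $\chi>0$, then with probability tending to one, $\bar\theta_n$ has strictly larger DI than unconstrained averaged SGD on the same data.*

**Remark 2 (On the test set).** In [18], $\phi$ is estimated on an independent held-out set. The theorem also holds for this estimate if the size of that set divided by $n$ tends to infinity. Each of the finitely many evaluations then changes by $o_P(n^{-1/2})$.

**Proof Outline:** Multiplying (2) by $v^\top$ gives a scalar balance equation for the debt. At zero slack, the noise remaining after time $k$ has size $k^{1/2-a}$. This is much larger than the distance $k^{-a/2}$ from $\theta_k$ to the optimum, and it prevents the debt from converging to zero. With slack $\delta$, the debt falls by about $\kappa\delta\eta_k$ per step, and each such step adds $\delta v/n$ to the average. Every replicate has its own debt. When $\epsilon_0>0$ all these debts are positive, so all replicates err in the same direction.

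The failure is avoidable. The following remedy adapts the standard idea of moment selection [2]. Run averaged SGD, with replicates, on each of $\mathbb R^d$, $\{u^\top\theta=\epsilon_n\}$ and $\{u^\top\theta=-\epsilon_n\}$. Say that a number $h$ *selects* the first run if $|h|\le\epsilon_n$, the second if $h>\epsilon_n$, and the third if $h<-\epsilon_n$. Let $\hat h$ be $u^\top$ times the average of the first run. Output the average of the run selected by $\hat h$. Report the union of the percentile intervals of all runs selected by some $h$ with $|h-\hat h|\le n^{-1/2}\log n$.

**Proposition 5.1.** *Under the standing hypotheses of Theorem 5.1, and for any behavior of $\delta_n$, this output is feasible and has error $O_P(n^{-1/2})$. The reported set has total length $O_P(n^{-1/2})$, and its coverage has lower limit at least $1-\alpha$.*

## 6 Results

We illustrate the theorems on a model that can be computed in closed form. Let $z$ be a fair coin and $x\mid z\sim N((2z-1)\varrho u,I)$, with $\varrho>0$ and $d\ge2$. The population covariance between $z$ and $x$ is then parallel to $u$. For the loss $\frac12(y-\theta^\top x)^2$,
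$$H=I+\varrho^2uu^\top,\qquad v=u,\qquad\phi(\theta)=2\Phi\big(\varrho|u^\top\theta|/\|\theta\|\big)-1,$$
where $\Phi$ is the standard normal distribution function. Fix a unit vector $w\perp u$.

### 6.1 An Unfair Optimum

Let $y=\operatorname{sign}((u+w)^\top x)$. Then $\theta^\circ=H^{-1}\mathbb E[yx]=\epsilon_0u+pw$ with $\epsilon_0,p>0$, and
$$\chi=2\varrho\,\Phi'(\varrho\epsilon_0/\|\theta^\circ\|)\,p^2/\|\theta^\circ\|^3>0.$$
All parts of Theorem 5.1 therefore apply. The table shows how the effect depends on the step exponent.

| $a$ | slacks with limiting coverage zero | worst-case error |
|---|---|---|
| $0.501$ | $n^{-1/2}\ll\delta\ll n^{-0.498\ldots}$ | $n^{-0.499}$ |
| $2/3$ | $n^{-1/2}\ll\delta\ll n^{-1/4}$ | $n^{-1/3}$ |
| $3/4$ | $n^{-1/2}\ll\delta\ll n^{-1/6}$ | $n^{-1/4}$ |
| $9/10$ | $n^{-1/2}\ll\delta\ll n^{-1/18}$ | $n^{-1/10}$ |

The experiments in [18] use $a=0.501$, where the exponents are very close. Our asymptotic results make no claim about those experiments.

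### 6.2 An Exactly Fair Optimum

Let $y=\operatorname{sign}(w^\top x)$. Then $\theta^\circ=\sqrt{2/\pi}\,w$, $\epsilon_0=0$ and $\phi(\theta^\circ)=0$. Unconstrained averaged SGD has DI $O_P(n^{-1/2})$. For $0<\epsilon_n\ll n^{a-1}$, Theorem 4.2(a) gives
$$\phi(\bar\theta_n)/\epsilon_n\overset{P}{\to}\varrho.$$
The sign $S$ determines the disfavored group. If $\omega_1=0$, reflecting $x$ in $u^\perp$ preserves the law of $(x,y)$ and reverses $\Lambda$. Each group is therefore disfavored with limiting probability $1/2$. Since $\nu_N\to\Lambda$, a fixed number of initial samples predicts this group with probability as close to one as desired, however large $n$ is.

## 7 Discussion and Future Work

The stored debt lets SDA identify constraints that exert no force at the optimum. It also holds the model on constraints that should be released. Pointwise limit theorems show only the first effect. A guarantee that is uniform in the tolerance must account for the second.

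Our analysis assumes fixed dimension and strong convexity. Theorem 4.2 covers the two edges of window (4), but we have not computed the coverage there. The Disparate Mistreatment method of [18] uses a penalty instead of a projection and is outside our scope. With several sensitive attributes, Theorem 4.1 still applies, but the debts interact. Finding the corresponding bias is a natural next problem.

## A Appendix

### A.1 Preliminaries

Each bootstrap replicate satisfies Assumptions 4.2 and 4.3, with $L_E$ doubled and covariance $2\Sigma+\nabla l\nabla l^\top$. The results of Section 4 therefore apply to it, with its own limit $\Lambda^b$. We use the standard martingale convergence theorems and maximal inequalities [9, 20].

Consider (2) on a closed convex set with minimizer $\theta^*$. Let $\mathcal F_k=\sigma(G_1,\dots,G_{k-1})$, and write $\mathbb E_k,\mathbb P_k$ for conditioning on it. Define
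$$\Delta_k=\theta_k-\theta^*,\quad\Omega_k=\omega_k-\theta^*,\quad g=\nabla l(\theta^*),\quad H_*=\nabla^2l(\theta^*),$$
$$\xi_k=G_k(\theta_k)-\nabla l(\theta_k),\quad r_k=\nabla l(\theta_k)-g-H_*\Delta_k,\quad t_k=\sum_{i<k}\eta_i,\quad s_k^2=\sum_{i\ge k}\eta_i^2.$$
Then
$$\Omega_{k+1}=\Omega_k-\eta_k(g+H_*\Delta_k+r_k+\xi_k).\tag{5}$$
We have $\|r_k\|\le C\|\Delta_k\|^2$ and $\mathbb E_k\|G_k(\theta_k)\|^2\le C(1+\|\Delta_k\|^2)$. By induction, $\mathbb E\|\Omega_k\|^2\le C_k$. The positive constants $c,C,C_k$ are uniform over sets whose minimizers lie in a fixed bounded region.

For any sequence $X$ and fixed $N$, summation by parts gives
$$\Big\|\sum_{k=N}^n\frac{X_k-X_{k+1}}{\eta_k}\Big\|\le C_N\Big(\sum_{k=N}^nk^{a-1}\|X_k\|+n^a\|X_{n+1}\|\Big).\tag{6}$$

We use the usual energy for dual averaging, the Fenchel coupling [12],
$$F_k=\tfrac12\|\Omega_k\|^2-\tfrac12\operatorname{dist}^2(\omega_k,\Theta)=\tfrac12\|\Delta_k\|^2+(\omega_k-\theta_k)^\top\Delta_k\ge\tfrac12\|\Delta_k\|^2.$$
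Also put
$$\mathcal E_N=\sup_{k\ge N}\Big(\|\Delta_k\|+\Big\|\sum_{i=N}^{k-1}\eta_i(r_i+\xi_i)\Big\|\Big).$$

**Lemma A.1.** *There is a uniform $k_0$ such that, for $k,N\ge k_0$ and $x>0$,*
$$\mathbb E_kF_{k+1}\le F_k-\tfrac\mu2\eta_k\|\Delta_k\|^2+C\eta_k^2,\tag{7}$$
$$\mathbb E_N\sum_{k\ge N}\eta_k\|\Delta_k\|^2\le C(F_N+s_N^2),\qquad\mathbb P_N(\mathcal E_N>x)\le C_x(F_N+s_N^2).\tag{8}$$
*Almost surely, $F_k$, $\sum\eta_k\|\Delta_k\|^2$ and $\sum\eta_k(r_k+\xi_k)$ converge.*

*Proof.* As a function of $\omega$, the energy has the 1-Lipschitz gradient $\Pi_\Theta(\omega)-\theta^*$. Strong convexity and optimality give $\nabla l(\theta_k)^\top\Delta_k\ge\mu\|\Delta_k\|^2$. Hence
$$\mathbb E_kF_{k+1}\le F_k-\mu\eta_k\|\Delta_k\|^2+C\eta_k^2(1+\|\Delta_k\|^2),$$
which gives (7) for large $k$. Summing gives the first bound in (8).

The process $F_k+Cs_k^2$ is a nonnegative supermartingale. The martingale $\sum_{i\ge N}\eta_i\xi_i$ has conditional second moment at most $C(F_N+s_N^2)$. Apply the maximal inequalities to these two processes, and Markov's inequality to $\sum_{i\ge N}\eta_i\|r_i\|$. This gives the second bound. The convergence claims follow from the same estimates. ∎

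**Lemma A.2.** *Suppose $e_k\ge0$, $e_N\le C$, $0<\gamma\eta_N\le1$, and $e_{k+1}\le(1-\gamma\eta_k)e_k+C\eta_k^2$ for $k\ge N$. Then, with constants independent of $\gamma$,*
$$e_k\le C'\big(e^{-c\gamma k^{1-a}}+\eta_k/\gamma\big)\qquad(k\ge2N).$$

*Proof.* The sequence is bounded because $\sum\eta_k^2<\infty$. Iterate from $j=\lceil k/2\rceil$. The initial term is at most $e_je^{-\gamma(t_k-t_j)}$. The rest is at most
$$C\eta_j\sum_{i=j}^{k-1}\eta_i\prod_{i<i'<k}(1-\gamma\eta_{i'})\le C\eta_j/\gamma,$$
because the sum telescopes. ∎

The next lemma is the argument of [15], applied to a sequence of problems.

**Lemma A.3.** *Let $\mathcal A_n$ be parallel affine sets with tangent projector $P$ and minimizers $\theta_n^*\to\theta^*$. Run (2) on $\mathcal A_n$ from a fixed time $N$, starting at an $\mathcal F_N$-measurable point whose second moment is bounded in $n$. Then*
$$\frac1n\sum_{k=N}^n(\theta_k-\theta_n^*)=-\big(P\nabla^2l(\theta^*)P\big)^\dagger\bar G_n(\theta^*)+o_P(n^{-1/2}).$$

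*Proof.* Here $\Delta_k=\theta_k-\theta_n^*$ and $F_k=\frac12\|\Delta_k\|^2$. By (7) and Lemma A.2, $\mathbb E\|\Delta_k\|^2\le C_N\eta_k$. Multiplying (5) by $P$ gives
$$P\nabla^2l(\theta^*_n)P\sum_{k=N}^n\Delta_k=\sum_{k=N}^n\frac{\Delta_k-\Delta_{k+1}}{\eta_k}-P\sum_{k=N}^n(r_k+\xi_k).$$
The first sum on the right is $O_P(n^{a/2})$ by (6), and $\sum r_k=O_P(n^{1-a})$. The martingale $\sum[\xi_k-G_k(\theta^*)+\nabla l(\theta^*)]$ has second moment at most $L_E\sum\mathbb E\|\theta_k-\theta^*\|^2=o(n)$. Finally, $P\nabla l(\theta^*)=0$, and the Hessians converge and are uniformly positive definite. ∎

### A.2 Proof of Theorem 4.1

Let $I_k$ be the active set at $\theta_k$. The vector $\zeta_k=\omega_k-\theta_k$ is a nonnegative combination of the $A_i$ with $i\in I_k$.

**Lemma A.4.** *On a fixed polyhedron, $F_k\to0$ almost surely and $\|\Delta_n\|=o_P(s_n)$. Moreover,*
$$Z_n:=s_n^{-1}\sum_{k\ge n}\eta_k(r_k+\xi_k)=Z_n^*+o_P(1),$$
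*where $Z_n^*$ is independent of $\mathcal F_n$ and $Z_n^*\Rightarrow N(0,\Sigma(\theta^*))$.*

*Proof.* There is $r>0$ such that $\|\Delta_k\|\le r$ implies $I_k\subseteq I^*$. In that case $\zeta_k\perp\Delta_k$, so $F_k=\frac12\|\Delta_k\|^2$. Since $\sum\eta_k\|\Delta_k\|^2<\infty$ and $\sum\eta_k=\infty$, a subsequence of $\Delta_k$ tends to zero. The limit of $F_k$ is therefore zero.

Let $T_N$ be the first $k\ge N$ with $\|\Delta_k\|>r$. By (7), Lemma A.2 applies to $e_k=\mathbb E[F_k;T_N>k]$ with $\gamma=\mu$ when $N$ is large. Since $\mathbb P(T_N=\infty)\to1$, we get $F_n=O_P(\eta_n)$. This is $o_P(s_n^2)$, because $s_n^2\asymp n^{1-2a}$ and $a<1$.

Set $\xi_k^*=G_k(\theta^*)-g$ and $Z_n^*=s_n^{-1}\sum_{k\ge n}\eta_k\xi_k^*$. By (8),
$$\mathbb E_n\sum_{k\ge n}\eta_k\|r_k\|=O_P(s_n^2),\qquad\mathbb E_n\Big\|\sum_{k\ge n}\eta_k(\xi_k-\xi_k^*)\Big\|^2=O_P(\eta_ns_n^2).$$
Thus $Z_n-Z_n^*=o_P(1)$. The $\xi^*_k$ are i.i.d. and $\eta_n/s_n\to0$, so Lindeberg's CLT applies to $Z_n^*$. ∎

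We now prove identification. The comparison with the remaining noise is in the spirit of [14], and the test direction in Step 3 is analogous to those used for reflected Brownian motion [16].

By Lemma A.4, $I_k\subseteq I^*$ eventually. Suppose that, for some $I\subsetneq I^*$, the event $E=\{\liminf_kI_k=I\}$ has positive probability. Let $Q$ be the orthogonal projector onto $\mathcal L$, where
$$\mathcal L=\{w:A_i^\top w=0,\ i\in I\},\qquad\mathcal C=\{w\in\mathcal L:A_i^\top w\le0,\ i\in I^*\}.$$
Call $k$ *good* if $I\subseteq I_k\subseteq I^*$. On $E$, all large $k$ are good. At a good time,
$$\Delta_k\in\mathcal C,\qquad\zeta_k^\top\Delta_k=0,\qquad\zeta_k^\top w\le0\ \text{ for all }w\in\mathcal C.$$

*Step 1. On $E$, if $Q\zeta_k/\gamma_k\to\zeta$ for positive numbers $\gamma_k$, then $\zeta=0$.*

For each $i\in I^*\setminus I$, some active set that omits $i$ occurs at infinitely many good times. Let $w_i$ be the value of $\Delta_k$ at one of these times. Then $A_i^\top w_i<0$, and $\zeta_k\perp w_i$ at all of these times. Hence $\zeta\perp w_i$.

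The point $\sum_iw_i$ is interior to $\mathcal C$ within $\mathcal L$. The functional $w\mapsto\zeta^\top w$ is nonpositive on $\mathcal C$ and vanishes at that point, so it vanishes on $\mathcal L$. Since $\zeta\in\mathcal L$, we get $\zeta=0$.

By (5) and Lemmas A.1 and A.4, $\zeta_k/t_k\to-g$. Step 1 therefore gives the deterministic identity $Qg=0$.

*Step 2. Almost surely on $E$, $Q\Omega_k\to0$.*

Let $M=(QH_*Q)^\dagger$. For $p\in\{0\}\cup\{A_i:i\in I^*\}$, put $U_k(p)=(\Omega_k-p)^\top M(\Omega_k-p)$. At a good time,
$$M(g+H_*\Delta_k)=\Delta_k,\qquad(\Omega_k-p)^\top\Delta_k=\|\Delta_k\|^2-p^\top\Delta_k\ge0.$$
Expanding the square in (5) gives, for all $k$,
$$\mathbb E_kU_{k+1}\le U_k+C(1+U_k)\alpha_k,\qquad\alpha_k=\eta_k\|\Delta_k\|^2+\eta_k^2+\mathbf 1\{k\text{ is not good}\}.$$
The Robbins–Siegmund theorem [17] states that a nonnegative adapted process satisfying this inequality, with $\alpha_k\ge0$ adapted, converges almost surely on $\{\sum\alpha_k<\infty\}$. So every $U_k(p)$ converges on $E$.

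Subtracting $U_k(0)$ and using $\Delta_k\to0$, we find that $A_i^\top M\zeta_k$ converges for each $i\in I^*$. Eventually $Q\zeta_k$ lies in the span of the $QA_i$, $i\in I^*$, and $M$ is positive definite on $\mathcal L$. Thus $Q\zeta_k$ converges. Its limit is zero by Step 1.

*Step 3. Contradiction.*

Fix $i\in I^*\setminus I$. The set $\{w\in\mathcal C:A_i^\top w\le-1\}$ is nonempty by the construction in Step 1. Let $w_*\ne0$ minimize $w^\top H_*w$ on it. Adding an element of $\mathcal C$ preserves this set, so $w_*^\top H_*w\ge0$ for all $w\in\mathcal C$.

Multiply (5) by $w_*^\top$ and sum from $n$ to infinity. By Step 2, on $E$ and for large $n$,
$$s_nw_*^\top Z_n=w_*^\top\Omega_n-\sum_{k\ge n}\eta_kw_*^\top H_*\Delta_k\le w_*^\top\Omega_n\le w_*^\top\Delta_n.$$
Lemma A.4 now gives $\mathbb P(E\cap\{w_*^\top Z_n^*>1\})\to0$. On the other hand, $E$ can be approximated in probability by events in $\mathcal F_N$, and these are independent of $Z_n^*$ for $n\ge N$. The same probability therefore tends to
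$$\mathbb P(E)\,\mathbb P\big(N(0,w_*^\top\Sigma(\theta^*)w_*)>1\big)>0.$$
This contradiction proves that $I_k=I^*$ eventually.

Whenever $I_k=I^*$, the point $\theta_k$ is the projection of $\omega_k$ onto $\mathcal A=\theta^*+\operatorname{range}P$. Also, $\theta^*$ minimizes $l$ on $\mathcal A$. With probability tending to one as $N\to\infty$, the run thus agrees from time $N$ onward with the run on $\mathcal A$ started at $\omega_N$. Lemma A.3 gives the expansion, and $Jg=0$ gives the CLT. ∎

### A.3 Proof of Proposition 4.1

Write $\nabla l(\vartheta(h))=m(h)u$ and $H_h=\nabla^2l(\vartheta(h))$. The implicit function theorem gives
$$m'(h)=\kappa_h:=(u^\top H_h^{-1}u)^{-1}\in[\mu,L_G],\qquad\vartheta'(h)=v_h:=\kappa_hH_h^{-1}u.$$
We have $m(\epsilon_0)=0$, $u^\top v_h=1$ and $v_h^\top H_h=\kappa_hu^\top$.

Consider a run on a slab, or on a hyperplane normal to $u$, with minimizer $\vartheta(h)$. Then $\Omega_k=\Delta_k+\nu_ku$. Multiplying (5) by $v_h^\top$ gives the balance equation
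$$\nu_k-\nu_j=-\sum_{i=j}^{k-1}\eta_i\big(m(h)+\kappa_hu^\top\Delta_i\big)+v_h^\top\Big[\Delta_j-\Delta_k-\sum_{i=j}^{k-1}\eta_i(r_i+\xi_i)\Big].\tag{9}$$
For $N\le j\le k$, the last term is at most $C\mathcal E_N$ in absolute value.

Let $\epsilon\le\epsilon_0$. By Theorem 4.1, $u^\top\Delta_i=0$ eventually. If $\epsilon<\epsilon_0$, then $m(\epsilon)<0$, so $\nu_k\to\infty$. If $\epsilon=\epsilon_0$, then $\nu_k$ has a finite limit $\Lambda$, and for all large $n$,
$$\Lambda=\nu_n+v^\top\Delta_n-s_nv^\top Z_n.$$
The variable $X_n=(\nu_n+v^\top\Delta_n)/s_n$ is $\mathcal F_n$-measurable. By Lemma A.4, for every $x>0$,
$$\mathbb P(\Lambda=0)\le\limsup_n\mathbb P(|v^\top Z_n^*-X_n|\le x)\le Cx.$$
Hence $\Lambda\ne0$ almost surely. If $\epsilon_0>0$, the iterates eventually lie on the upper face of the slab, where $\nu_k\ge0$. ∎

### A.4 Proof of Theorem 4.2 and Corollary 4.1

We suppress the dependence of the run on $n$, and mark the run at tolerance $\epsilon_\infty$ with a superscript $\infty$. We have
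$$\|\Pi_{\Theta_\epsilon}(\omega)-\Pi_{\Theta_{\epsilon'}}(\omega')\|\le\|\omega-\omega'\|+|\epsilon-\epsilon'|.$$
By induction, $\omega_N\to\omega_N^\infty$ in $L^2$ for each fixed $N$. Call $X_{N,n}$ *negligible* if $\lim_N\limsup_n\mathbb P(|X_{N,n}|>x)=0$ for every $x>0$.

**Part (a).** Here $\epsilon_\infty\le\epsilon_0$. We work on $\{S=1\}$. The event $\{S=-1\}$ occurs only if $\epsilon_0=0$, and is handled by replacing $u$ with $-u$.

At time $N\ge k_0$, start an auxiliary run from $\omega_N$ on the hyperplane $u^\top\theta=\epsilon_n$, and mark it with tildes. Its initial energy $\frac12\|P(\omega_N-\vartheta(\epsilon_n))\|^2$ is negligible by Lemma A.4. By (8), so is $\tilde{\mathcal E}_N$. Since $m(\epsilon_n)\le L_G(\delta_n)_+$, equation (9) gives
$$\min_{N\le k\le n}\tilde\nu_k\ge u^\top\omega_N-\epsilon_n-L_G(\delta_n)_+t_n-C\tilde{\mathcal E}_N.$$
Let $n\to\infty$ and then $N\to\infty$. By hypothesis, $(\delta_n)_+t_n\to0$. By Proposition 4.1, $u^\top\omega_N-\epsilon_n$ tends to $\Lambda>0$ or to $+\infty$. Outside an event of arbitrarily small probability, we therefore have $\tilde\nu_k>0$ for all $N\le k\le n$.

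At such points the projections onto the slab and onto the hyperplane agree. By induction, the two runs coincide on $[N,n]$. Lemma A.3 gives the expansion. The values $u^\top\theta_k$ differ from $\epsilon_n$ only for $k<N$, and then by at most $2\epsilon_n$, which gives the other claim.

**Part (b).** Write $\delta=\delta_n$ and $\tau=\tau_n$. Then $\theta^*=\theta^\circ$, $g=0$, $0<\delta\le C$, $\tau\le Cn$ and $\delta\tau=\tau^a$. Put $q_k=u^\top\Delta_k$. The geometry of the slab gives
$$\nu_k>0\Rightarrow q_k=\delta,\qquad\nu_k<0\Rightarrow q_k\le-\delta.\tag{10}$$
In particular, $\nu_kq_k\ge\delta|\nu_k|$. Let $\mathcal D(X)=\sum_{k=1}^n(X_k-X_{k+1})/\eta_k$. By (5),
$$nH(\bar\theta_n-\theta^\circ)=\mathcal D(\Omega)-\sum_{k\le n}r_k-\sum_{k\le n}\xi_k.\tag{11}$$
By (8), $\sum_{k\le n}\mathbb E\|\Delta_k\|^2\le Cn^a$. Hence $\sum_{k\le n}\xi_k=n\bar G_n(\theta^\circ)+o_P(\sqrt n)$. Since $\kappa H^{-1}u=v$ and $n\beta_n\asymp\tau^a$, it suffices to prove
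$$\mathcal D(\Omega)=S\kappa\delta\min\{n,\Gamma\tau\}u+o_P(\tau^a+\sqrt n),\qquad\sum_{k\le n}\|\Delta_k\|^2=o_P(\tau^a+\sqrt n).\tag{12}$$

*Step 1. Contraction of the unprojected iterate.*

Let $\psi_k=(1+\Omega_k^\top H^{-1}\Omega_k)^{1/2}$. As a function of $\Omega_k$, it has bounded gradient $H^{-1}\Omega_k/\psi_k$ and bounded Hessian. Using $\Omega_k^\top\Delta_k\ge\nu_kq_k$ and $\|r_k\|\le C\|\Delta_k\|^2$, we get
$$\mathbb E_k\psi_{k+1}\le\psi_k-\eta_k\nu_kq_k/\psi_k+C\eta_k\|\Delta_k\|^2+C\eta_k^2.$$
Put $\Psi_k=\psi_k-1+KF_k$ for a large constant $K$. By (7), for $k\ge k_0$,
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\eta_k\big(\|\Delta_k\|^2+\nu_kq_k/\psi_k\big)+C\eta_k^2.\tag{13}$$
Let $T$ be the first $k\ge k_0$ with $\|\Omega_k\|>M$, for a number $M>0$. By the supermartingale maximal inequality, $\mathbb P(T<\infty)\to0$ as $M\to\infty$, uniformly in $n$.

Fix $M$, and let constants depend on it. On $\{T>k\}$ we have $\psi_k\le C$ and $\nu_k^2\le M|\nu_k|\le M\nu_kq_k/\delta$. Since $F_k=\frac12\|\Delta_k\|^2+\nu_kq_k$, it follows that on this event
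$$c\|\Omega_k\|^2\le\Psi_k\le C\delta^{-1}\big(\|\Delta_k\|^2+\nu_kq_k/\psi_k\big).$$
Set $e_k=\mathbb E[\Psi_k;T>k]$. Then (13) yields both
$$e_{k+1}\le(1-c\delta\eta_k)e_k+C\eta_k^2,\qquad\mathbb E[\|\Delta_k\|^2;T>k]\le\frac{e_k-e_{k+1}}{\eta_k}+C\eta_k.\tag{14}$$
After decreasing $c$ if necessary, Lemma A.2 gives
$$e_k\le C\big(e^{-c(k/\tau)^{1-a}}+\eta_k/\delta\big)\qquad(k\ge2k_0).\tag{15}$$

*Step 2. Late iterates.*

Let $j=\lceil R\tau\rceil$ for a large $R$, and suppose $j\le n+1$. Use $\mathbb E[\|\Omega_k\|;T=\infty]\le C\sqrt{e_k}$, and sum the second inequality in (14) by parts. With (15), this gives
$$\mathbb E\Big[\sum_{k=j}^nk^{a-1}\|\Omega_k\|+n^a\|\Omega_{n+1}\|+\sum_{k=j}^n\|\Delta_k\|^2;\ T=\infty\Big]\le f(R)\tau^a+Cn^{a/2}\delta^{-1/2}+Cn^{1-a}\log n.\tag{16}$$
Here $f(R)\to0$ as $R\to\infty$. It collects the tail integral of $x^{a-1}e^{-cx^{1-a}}$ and the tail supremum of $x^ae^{-cx^{1-a}}$. The last term uses $\delta^{-1}\le Cn^{1-a}$ and is $o(\sqrt n)$.

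The middle term is a constant times $\sqrt n(\tau/n)^{(1-a)/2}$. It is $o(\sqrt n)$ along subsequences with $\tau/n\to0$, and $o(\tau^a)$ along those with $\tau\asymp n$. So it is always $o(\tau^a+\sqrt n)$.

If $\epsilon_\infty>\epsilon_0$, then $\tau$ is bounded, and (12) follows from (6) and (16). From now on, assume $\epsilon_\infty=\epsilon_0$, so that $\tau\to\infty$.

*Step 3. Repayment of the debt.*

Define $\rho_k=S(|\Lambda|-\kappa\delta t_k)_+$. We claim that
$$\sup_{k\ge N}\|\Omega_k-\rho_ku\|\quad\text{and}\quad\sum_{k\ge N}\eta_k\|\Delta_k\|^2\quad\text{are negligible.}\tag{17}$$
Continuity at fixed $N$, Lemma A.4 and Proposition 4.1 show that $F_N$ and $\nu_N-\Lambda$ are negligible. By (8), so are $\mathcal E_N$ and the second quantity in (17).

For the first quantity, suppose $\nu_N>0$. The negative case matters only if $\epsilon_0=0$, and is then symmetric. Let $\sigma\le\infty$ be the first $k>N$ with $\nu_k\le0$. By (9) and (10),
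$$|\nu_k-\nu_N+\kappa\delta(t_k-t_N)|\le C\mathcal E_N\qquad(N\le k\le\sigma).$$
Now let $k>\sigma$ with $\nu_k>0$, and let $i<k$ be the last time with $\nu_i\le0$. The intervening values of $q$ are positive by (10). So (9) gives
$$\nu_k\le\nu_i+\kappa\eta_i|q_i|+C\mathcal E_N\le C\mathcal E_N.$$
Similarly, if $k\ge\sigma$ and $\nu_k<0$, the last earlier time with nonnegative debt gives $\nu_k\ge-C\mathcal E_N$. Finally, $\nu_N-\kappa\delta(t_k-t_N)$ decreases in $k$ and is at most $C\mathcal E_N$ at $k=\sigma$. Together, these bounds give
$$\sup_{k\ge N}\big|\nu_k-(\nu_N-\kappa\delta(t_k-t_N))_+\big|\le C\mathcal E_N.$$
Since $\delta t_N\to0$ for fixed $N$ and $\|\Delta_k\|\le\mathcal E_N$, this proves (17).

*Step 4. Summation.*

Bound $\mathcal D(\Omega-\rho u)$ by (6). Split this bound, and also $\sum_{k\le n}\|\Delta_k\|^2$, into three ranges.

- Indices $k<N$ contribute $O_P(1)$.
- Indices $N\le k<j$ contribute at most $C(R\tau)^a$ times the quantities in (17). This includes the endpoint term if $n+1<j$.
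- For $k\ge j$, we have $\rho_k=0$ with probability close to one when $R$ is large, because $\delta t_j\to\eta R^{1-a}/(1-a)$. These indices are then controlled by (16).

Choose $M$, then $R$, then $N$ large, and let $n\to\infty$. Both $\mathcal D(\Omega-\rho u)$ and $\sum_{k\le n}\|\Delta_k\|^2$ are seen to be $o_P(\tau^a+\sqrt n)$.

It remains to compute $\mathcal D(\rho)$. The term $(\rho_k-\rho_{k+1})/\eta_k$ equals $S\kappa\delta$ as long as $\kappa\delta t_{k+1}\le|\Lambda|$. After one further term of size at most $\kappa\delta$, all terms vanish. Since $t_k\sim\eta k^{1-a}/(1-a)$, the change occurs at $k=(1+o(1))\Gamma\tau$. Hence
$$\mathcal D(\rho)=S\kappa\delta\min\{n,\Gamma\tau\}+o_P(\tau^a).$$
This proves (12). ∎

**Proof of Corollary 4.1.** By passing to subsequences, assume that $\epsilon_n$ converges, that (a) or (b) applies, and that $\delta_n$ is either always positive or always nonpositive. In case (b), equation (3) is immediate.

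In case (a) with $\delta_n\le0$, we have $\vartheta(S\epsilon_n)=\theta_n^*$. In case (a) with $\delta_n>0$, we have $S\epsilon_n=\epsilon_0+S\delta_n$, because $S=1$ or $\epsilon_0=0$. So $\vartheta(S\epsilon_n)-\theta^\circ=S\delta_nv+o(\delta_n)$, and $b_n=\beta_n=\delta_n$ with probability tending to one. This proves (3).

The remaining claims follow from $\beta_n\le n^{a-1}$, with equality at $\delta_n=n^{a-1}$, and from
$$\min\{1,\Gamma\}\beta_n\le b_n\le\max\{1,\Gamma\}\beta_n.\tag{18}$$
∎

### A.5 Proof of Theorem 5.1

Since $\epsilon_0>0$, we have $S=1$ for the original run and for every replicate.

**Part 1.** If $\sqrt n(\delta_n)_+\to0$, then Theorem 4.2(a) applies and $\vartheta(\epsilon_n)-\theta_n^*=o(n^{-1/2})$. If $n^{(1-a)/(2a)}\delta_n\to\infty$, then Theorem 4.2(b) applies with $\beta_n=o(n^{-1/2})$; in this case put $J=H^{-1}$. In both cases, the delta method gives
$$\sqrt n\big(\phi(\bar\theta_n^b)-\phi(\theta_n^*)\big)=\frac1{\sqrt n}\sum_{k\le n}V_k^bX_k+o_P(1),\qquad X_k=-\nabla\phi(\theta_\infty^*)^\top J\,\nabla L(\theta_\infty^*,W_k).$$
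The $X_k$ are i.i.d. and centered. Their variance $\varsigma^2$ is positive. Indeed, the kernel of $J$ is contained in $\mathbb Ru$. Scale invariance of $\phi$ gives $\nabla\phi(\theta^*_\infty)\perp\theta_\infty^*$, whereas $u^\top\theta_\infty^*>0$. So the nonzero vector $\nabla\phi(\theta_\infty^*)$ is not parallel to $u$.

We have $\mathbb E[V_k^bV_k^{b'}]=1+\mathbf 1\{b=b'\}$. The $B$ rescaled errors therefore converge jointly to $\varsigma(N_0+N_b)$, $b=1,\dots,B$, with independent standard normal variables $N_0,\dots,N_B$. In the limit, the interval covers exactly when $-N_0$ lies between the order statistics of ranks $\ell$ and $B+1-\ell$ of $N_1,\dots,N_B$. By exchangeability, this has probability $(B+1-2\ell)/(B+1)=1-\alpha$.

**Parts 2 and 3.** Under (4), $\theta^*_n=\theta^\circ$ eventually, $\beta_n\to0$ and $\sqrt n\beta_n\to\infty$. Apply (3) to each replicate, writing $b_n^b$ and $\Gamma^b$ for its own quantities. This gives
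$$\frac{\phi(\bar\theta_n^b)-\phi(\theta^\circ)}{\beta_n}=\chi\frac{b_n^b}{\beta_n}+o_P(1).$$
By (18), $b_n^b/\beta_n\ge\min\{1,\Gamma^b\}>0$ almost surely. With probability tending to one, all $B$ differences therefore have the strict sign of $\chi$, and the interval misses its target.

The same expansion holds for $\bar\theta_n$. By Lemma A.3, the DI of unconstrained averaged SGD is $\phi(\theta^\circ)+O_P(n^{-1/2})=\phi(\theta^\circ)+o_P(\beta_n)$. This proves part 3. ∎

### A.6 Proof of Proposition 5.1

The output is feasible by construction. By Lemma A.3, each of the three averages, and each of their replicates, is within $O_P(n^{-1/2})$ of its own minimizer. In particular, $\hat h=\epsilon_0+O_P(n^{-1/2})$.

The three minimizers are $\vartheta(\epsilon_0)$ and $\vartheta(\pm\epsilon_n)$, and $\vartheta$ is Lipschitz. Checking the three cases shows that the run selected by $h$ has its minimizer within $C|h-\epsilon_0|$ of $\theta_n^*$. Taking $h=\hat h$ proves the error bound. The same estimate shows that, with probability tending to one, every retained run has its minimizer in the neighborhood where $\phi$ is continuously differentiable. Its interval thus has length $O_P(n^{-1/2})$.

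Finally, the run selected by $\epsilon_0$ has minimizer $\theta_n^*$ and is retained with probability tending to one. Along any subsequence on which this is always the same one of the three runs, Lemma A.3 and the argument for part 1 of Theorem 5.1 give it limiting coverage $1-\alpha$. ∎
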